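# The degrees of freedom curves of PLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised degrees of freedom (DoF) of a PLS regression can be smaller than the number of directions, and even negative. This paper determines which sequences of DoF occur as the number of directions runs from $1$ to $m-1$, where $m$ is the number of regressors. With Gaussian errors every real sequence occurs, and a single design produces all the sequences in any given bounded set. For the usual unbiased estimator of the DoF there is exactly one restriction: if it equals two with one direction, then it exceeds two with two directions. The DoF are limited, however, by the signal-to-noise ratio $S=\|X\beta\|^2/\sigma^2$. They always lie between $-(3-2\sqrt2)S/4$ and $m+S/4$, and both coefficients of $S$ are best possible.

## 1. Introduction

Partial Least Squares (PLS) regression produces one fit for each number $n$ of directions, and reaches the least squares fit when $n$ equals the number $m$ of regressors. Information criteria choose among these fits by means of their degrees of freedom. Since PLS is nonlinear in the response, the relevant notion is the generalised DoF [2, 15], the expected trace of the Jacobian of the fitted values. Krämer and Sugiyama [10] proposed the trace itself as an unbiased estimator and plotted it against $n$. Their curves for benchmark data lie above the number of directions, as had been conjectured in [4, 12]. They proved this for $n=1$ when the largest eigenvalue of $X^TX$ is at most half of its trace.

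Foschi [3] disproved the conjecture. Writing the shrinkage vector as an average of extreme shrinkages, he found examples in which the estimator is negative, as is its mean in a Monte Carlo experiment. These results concern one value of $n$ at a time, and they leave room for weaker laws. For instance, a deficit at one step might force an excess at another, or the conjecture might hold at some step of every path. For other procedures it is known that the DoF need not be monotone in the size of the model and can exceed the dimension [8, 9]. Those papers do not describe the set of possible curves.

In numerical linear algebra such a description is a classical goal. Greenbaum, Pták and Strakoš [5], whose work also motivates [3], showed that GMRES can follow any nonincreasing convergence curve. Their construction uses the freedom of non-normal matrices. In PLS the matrix is symmetric, only its eigenvalues and one weight for each of them matter, and every eigenvalue enters the DoF at every step. The question of which DoF curves are possible for PLS does not seem to have been asked.

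It is answered here completely, both for the DoF and for their estimator, and the two answers differ. Sharp bounds are also given for the DoF that can be reached with a given amount of signal.

Section 2 fixes the notation and states the results. Section 3 contains the proofs. Section 4 discusses some consequences and an example.

## 2. Degrees of freedom for PLS regressions

Let $\tilde y\sim N(X\beta,\sigma^2I)$, where $X$ has $m$ columns and singular value decomposition $X=U\Lambda^{1/2}V^T$, with $\lambda_1>\dots>\lambda_m>0$. Put $y=U^T\tilde y/\sigma$ and $\mu=U^TX\beta/\sigma$, so that
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,I_m),\qquad \|\mu\|^2=\|X\beta\|^2/\sigma^2 .$$
Every $\mu\in\mathbb R^m$ corresponds to some $\beta$. No intercept is counted.

The PLS fit with $n<m$ directions is $\hat y=Py$, where $P$ is the orthogonal projection on the span of $\Lambda y,\dots,\Lambda^ny$ (see [10]). Put $\psi_i=\lambda_iy_i^2$. The residual is $r=y-\hat y=z_n(\Lambda)y$, where $z_n$ is the polynomial of degree $n$ with
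$$z_n(0)=1,\qquad \sum_i\psi_i\lambda_i^kz_n(\lambda_i)=0,\quad k=0,\dots,n-1. \tag{1}$$
The shrinkage factors are $\omega_i=1-z_n(\lambda_i)$.

As in [3], $[m,n]$ denotes the family of $n$-subsets of $[m]=\{1,\dots,m\}$, and $\psi^\tau=\prod_{i\in\tau}\psi_i$. For $\tau\in[m,n]$ let
$$\Delta_\tau=\prod_{\{i<j\}\subseteq\tau}(\lambda_i-\lambda_j)^2,\qquad W_n=\sum_{\tau\in[m,n]}\psi^\tau\lambda^\tau\Delta_\tau,\qquad p_\tau=\frac{\psi^\tau\lambda^\tau\Delta_\tau}{W_n}.$$
The averaging formula of [1, Theorem 4.1] and [3, Theorem 2.3] is
$$z_n(\lambda)=\frac1{W_n}\sum_\tau\psi^\tau\Delta_\tau\prod_{j\in\tau}(\lambda_j-\lambda)=\sum_\tau p_\tau\prod_{j\in\tau}\Big(1-\frac{\lambda}{\lambda_j}\Big). \tag{2}$$
The Cauchy–Binet formula gives the leverages $P_{ii}=\sum_{\tau\ni i}p_\tau$. The DoF estimator and the DoF are
$$\hat d_n=\operatorname{tr}\frac{\partial\hat y}{\partial y^T}=\sum_{i}\big[1+(2P_{ii}-1)z_n(\lambda_i)\big],\qquad d_n=\operatorname E\hat d_n. \tag{3}$$
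This is the trace of the Jacobian given in [3, Section 4.2]. It is derived again in Lemma 3.1.

### 2.1 Main results

The first result is that the DoF curve is unrestricted.

**Theorem 2.1.** *Let $m\ge2$ and $R>0$. There are a design with $m$ regressors and a value of $\mu_m$ with the following property. For every $f\in[-R,R]^{m-1}$ there is $(\mu_1,\dots,\mu_{m-1})\in[0,2]^{m-1}$ such that*
$$d_n=f_n,\qquad n=1,\dots,m-1 .$$

The estimator misses exactly one half-line of values of its first two coordinates.

**Theorem 2.2.** *Let $m\ge3$ and $f\in\mathbb R^{m-1}$.*

**a)** *For every design with $m$ regressors and every response for which $\hat d_2$ is defined, $\hat d_1=2$ implies $\hat d_2>2$.*

**b)** *Unless $f_1=2$ and $f_2\le2$, there are a design with $m$ regressors and a response with all $y_i\neq0$ such that $\hat d_n=f_n$ for $n=1,\dots,m-1$.*

The estimator does not depend on the scale of $y$. Extreme values of its mean, in contrast, require a strong signal.

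**Theorem 2.3.** *For every design, every $\mu$ and every $n<m$,*
$$-\frac{3-2\sqrt2}{4}\,\|\mu\|^2\;\le\; d_n\;\le\; m+\frac14\,\|\mu\|^2 .$$
*For each fixed $n\ge2$, neither $(3-2\sqrt2)/4$ nor $1/4$ can be replaced by a smaller constant valid for all $m$.*

The upper bound uses only the orthogonality of fit and residual. That property alone would give the constant $1/4$ in the lower bound too. The constant $(3-2\sqrt2)/4\approx0.043$ comes from the structure of PLS.

## 3. The geometry of DoF curves

### 3.1 One coordinate at a time

The first formula below is a case of [3, Corollary 3.4]. Put
$$h_i=1-\mu_i\frac{\tanh(\mu_iy_i)}{y_i},\qquad\text{so that}\quad 1-\mu_i^2\le h_i\le1 .$$

**Lemma 3.1.** *Fix nonzero values of $y_j$ for $j\ne i$. There are $z_i^0\in\mathbb R$ and $\gamma_i\ge0$, not depending on $y_i$, such that*
$$z_n(\lambda_i)=\frac{z_i^0}{1+\gamma_iy_i^2},\qquad \frac{\partial r_i}{\partial y_i}=(1-2P_{ii})z_n(\lambda_i).$$
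*Moreover, with expectations taken over $y_i$,*
$$\operatorname E\frac{\partial r_i}{\partial y_i}=\operatorname E[\varepsilon_ir_i]=\operatorname E[h_iy_i^2z_n(\lambda_i)]. \tag{4}$$

*Proof.* At $\lambda=\lambda_i$ the terms of (2) with $i\in\tau$ vanish, so the numerator does not involve $y_i$. The denominator is a positive multiple of $1+\gamma_iy_i^2$, and $1-P_{ii}=1/(1+\gamma_iy_i^2)$. Differentiating $r_i=y_iz_n(\lambda_i)$ gives the second formula.

By (2) this derivative is bounded by a constant depending only on the design. Gaussian integration by parts [14] therefore gives the first equality in (4). Finally, given $|y_i|$, the sign of $y_i$ has mean $\tanh(\mu_i|y_i|)$. Hence
$$\operatorname E[\varepsilon_iF(y_i)]=\operatorname E[h_iy_iF(y_i)] \tag{5}$$
for every odd $F$ of polynomial growth, and $r_i$ is odd in $y_i$. ∎

### 3.2 The expected curve

The design has widely separated eigenvalues, and a strong signal is placed on the last one. It turns out that $\mu_n$ then controls the sign of $d_n$. For $0<\rho<1$, $L>0$ and small $\eta>0$, take
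$$\lambda_i=\rho^i\quad(i<m),\qquad \lambda_m=\eta,\qquad \mu_m=\sqrt{L/\eta},$$
and let $(\mu_1,\dots,\mu_{m-1})$ range over $Q=[0,2]^{m-1}$.

Let $\varphi$ be the standard normal density. On $Q$, for $i<m$, one has $|h_i|\le3$, and the density of $y_i$ is at most $\varphi(y_i)e^{2|y_i|}$. These bounds make the applications of dominated convergence below uniform on $Q$.

Let $p^0_\tau$, $\tau\in[m-1,n]$, be the weights $p_\tau$ of the model without its last coordinate, and put
$$D_n=\sum_{\tau\in[m-1,n]}\ \sum_{i\in\tau}\frac{\operatorname E[h_ip_\tau^0]}{\lambda_i}\prod_{j\in\tau\setminus\{i\}}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$

**Lemma 3.2.** *As $\eta\to0$, $d_n\to B_n+LD_n$ uniformly on $Q$, where $B_n$ is bounded on $Q$ and does not depend on $L$.*

*Proof.* One has $\psi_m=(\sqrt L+\sqrt\eta\,\varepsilon_m)^2\to L$. Also $W_n$ tends to its value in the reduced model, which is almost surely positive. Hence $P_{mm}\to0$ and $z_n(\lambda_m)\to1$. By (2), $0\le z_n(\lambda_m)\le1$, so the mean of the last term of (3) tends to zero.

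For $i<m$, the $i$-th term of (3) has mean $1-\operatorname E[h_i\psi_iz_n(\lambda_i)]/\lambda_i$ by (4), and
$$\psi_iz_n(\lambda_i)=\frac1{W_n}\sum_{\tau\not\ni i}\psi^{\tau\cup\{i\}}\Delta_\tau\prod_{j\in\tau}(\lambda_j-\lambda_i).$$
Removing the largest index from $\tau\cup\{i\}$ leaves a set $\tau'\in[m-1,n]$. The denominator $W_n$ is at least $\psi^{\tau'}$ times a positive constant independent of $\eta$. Thus $|\psi_iz_n(\lambda_i)|\le C\sum_l\psi_l$, and dominated convergence applies.

The limits of the terms with $m\notin\tau$ do not involve $L$, and they go into $B_n$. A term with $m\in\tau$ tends to
$$-L\,p^0_{\tau'}\prod_{j\in\tau'\setminus\{i\}}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad \tau'=(\tau\cup\{i\})\setminus\{m\}.$$
These terms contribute $LD_n$. ∎

**Lemma 3.3.** *Let $H(x)=1-xe^{-x^2/2}\int_0^xe^{t^2/2}dt$. As $\rho\to0$, uniformly on $Q$,*
$$\rho^nD_n\to H(\mu_n)+2\pi\varphi(\mu_n)\varphi(\mu_{n+1}),$$
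*where the second term is omitted if $n=m-1$.*

*Proof.* For $\tau=\{\tau_1<\dots<\tau_n\}$, the inner sum in $D_n$ is dominated by $i=\tau_n$:
$$\rho^nD_n=\sum_\tau\rho^{\,n-\tau_n}\operatorname E\big[p^0_\tau\,(h_{\tau_n}+O(\rho))\big]. \tag{6}$$
Put $e(\tau)=\sum_k(n-k+1)(\tau_k-k)$. The definition of the weights gives
$$\frac{p^0_\tau}{p^0_{\tau'}}=(1+O(\rho))\,\rho^{2e(\tau)-2e(\tau')}\Big(\frac{y^\tau}{y^{\tau'}}\Big)^2 .$$
One has $e(\tau)\ge\tau_n-n$, with equality only if $\tau\supseteq[n-1]$. Only $[n]$ has $e=0$, and only $\tau^*=[n-1]\cup\{n+1\}$ has $e=1$.

Fix $\alpha<1/2$ close to $1/2$. Then $\operatorname E|y_i|^{-2\alpha}$ is bounded on $Q$. There are two kinds of sets other than $[n]$ and $\tau^*$.

- If $e(\tau)>\tau_n-n$, the inequality $p^0_\tau\le(p^0_\tau/p^0_{[n]})^\alpha$ gives $\operatorname Ep^0_\tau=O(\rho^{2\alpha e(\tau)})$.
- If $e(\tau)=\tau_n-n\ge2$, the inequality $p^0_\tau\le(p^0_\tau/p^0_{[n]})^\alpha(p^0_\tau/p^0_{\tau^*})^\alpha$ gives $\operatorname Ep^0_\tau=O(\rho^{2\alpha(2e(\tau)-1)})$.

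Both bounds are $o(\rho^{\tau_n-n})$, so these sets do not contribute to the limit of (6).

For $\tau^*$ substitute $y_n=\rho v$. Then $p^0_{\tau^*}\to y_{n+1}^2/(v^2+y_{n+1}^2)$, and for small $\rho$ it is at most twice this limit. Integration over $v$ gives $\operatorname Ep^0_{\tau^*}=O(\rho)$ and
$$\rho^{-1}\operatorname E[h_{n+1}p^0_{\tau^*}]\to\pi\varphi(\mu_n)\operatorname E\big[h_{n+1}|y_{n+1}|\big]=2\pi\varphi(\mu_n)\varphi(\mu_{n+1}).$$
The last equality is (5) with $F=\operatorname{sign}$.

It follows that $\operatorname Ep^0_{[n]}\to1$, so the remaining term of (6) tends to $\operatorname Eh_n$. The symmetrised density of $y_n$ is $\varphi(y)e^{-\mu_n^2/2}\cosh(\mu_ny)$, and
$$\int\frac{\sinh(xy)}{y}\,\varphi(y)\,dy=\int_0^xe^{t^2/2}dt .$$
Hence $\operatorname Eh_n=H(\mu_n)$. ∎

*Proof of Theorem 2.1.* On the face $\mu_n=0$ of $Q$, the limit in Lemma 3.3 is at least $1$. Since
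$$\int_0^2e^{t^2/2}dt>2+\tfrac43+\tfrac45+\tfrac8{21}>\tfrac92,$$
on the face $\mu_n=2$ it is at most $H(2)+e^{-2}<1-8e^{-2}<0$.

Fix $\rho$ so small that every $D_n$ has these signs on its two faces and is bounded away from zero there. By Lemma 3.2 one can then choose $L$ large, and afterwards $\eta$ small, so that
$$d_n>R\ \text{ where }\mu_n=0,\qquad d_n<-R\ \text{ where }\mu_n=2,\qquad n=1,\dots,m-1. \tag{7}$$
The Poincaré–Miranda theorem [11] states that a continuous map from a cube in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $n$, its $n$-th component has opposite signs on the two faces orthogonal to the $n$-th axis. Apply it to $(d_n-f_n)_{n<m}$ on $Q$. ∎

### 3.3 The forbidden half-line

It is useful to admit degenerate data. A *configuration* is a finite list of nodes $\lambda_i\ge0$, in any order, with weights $\psi_i\ge0$. Whenever $W_n>0$, the first expression in (2), the formula for $P_{ii}$ and the sum in (3) define $\hat d_n$ as a rational function of the configuration. The relations (1) still hold, and $\hat d_n$ is unchanged by a common rescaling of the weights. A node at zero adds nothing to the sum in (3), although its weight affects $z_n$.

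A configuration is *proper* if its nodes are positive and distinct and its weights are positive. It then comes from the data $X=\Lambda^{1/2}$, $y_i=(\psi_i/\lambda_i)^{1/2}$.

With $M_k=\sum_i\psi_i\lambda_i^k$ one has $z_1(\lambda)=1-\lambda M_0/M_1$, which gives the formula of [10]
$$\hat d_1=2+\frac{M_0}{M_1}\Big(\sum_i\lambda_i-\frac{2M_2}{M_1}\Big). \tag{8}$$

Suppose that $W_2>0$, and let $v=(\sqrt{\lambda_i\psi_i})_i$. Let $T$ be the matrix of $\Lambda$ in an orthonormal basis whose first two vectors are obtained from $v,\Lambda v$ by Gram–Schmidt. Let $T'$ be $T$ without its first two rows and columns, and let $\kappa$ be the leading coefficient of $z_2$. By (2), $\kappa>0$.

**Lemma 3.4.** *If $\hat d_1=2$, then*
$$\hat d_2=2+\frac{2M_0}{M_1}\operatorname{tr}T'+\kappa\big[(\operatorname{tr}T')^2-\operatorname{tr}(T'^2)\big].$$

*Proof.* Write $a_k=T_{kk}$, $q=\operatorname{tr}T'$ and $\omega(\lambda)=1-z_2(\lambda)=\kappa\lambda(A-\lambda)$. Since $a_1=M_2/M_1$, the hypothesis and (8) give $a_1=a_2+q$. The two relations (1) read
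$$\kappa(A-a_1)=M_0/M_1,\qquad \kappa(Aa_1-a_1^2-T_{12}^2)=1 .$$
The leverages are those of the projection $P$ on the first two basis vectors. Hence, by (3),
$$\begin{aligned}\hat d_2&=4+\operatorname{tr}\big((I-2P)\omega(\Lambda)\big)\\&=4+\kappa\big[A(q-a_1-a_2)+a_1^2+a_2^2+2T_{12}^2-\operatorname{tr}(T'^2)\big].\end{aligned}$$
Eliminate $T_{12}^2$ by the second relation and put $a_2=a_1-q$. The result is
$$\hat d_2=2+\kappa\big[2q(A-a_1)+q^2-\operatorname{tr}(T'^2)\big],$$
and the first relation completes the proof. ∎

*Proof of Theorem 2.2 a).* For $m\ge3$ the matrix $T'$ is nonempty and positive definite. So $\operatorname{tr}T'>0$ and $(\operatorname{tr}T')^2\ge\operatorname{tr}(T'^2)$. ∎

### 3.4 Adding two directions

Part b) is proved by an induction that prescribes two further values at each step. The induction runs through degenerate configurations of the following kind.

**Definition 3.5.** A *seed* of order $n$ is a configuration with
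$$\text{nodes }(x_1,\dots,x_n,\,x,\,0),\qquad\text{weights }(w_1,\dots,w_n,\,0,\,1),$$
where $x_1,\dots,x_n,x$ are positive and distinct and all $w_i>0$. Put
$$g=\prod_{i=1}^n(1-x/x_i)\neq0.$$
The seed is *regular* if $g<1$ and the derivative of $(\hat d_1,\dots,\hat d_n)$ with respect to its $2n+1$ parameters has rank $n$.

A *tail* is a configuration with nodes $\nu_1,\dots,\nu_k$ and weights $u_1,\dots,u_k$ such that $\sum_ju_j=1$ and $b=\sum_ju_j\nu_j>0$. Put
$$\delta=\frac1{b^2}\sum_{j<l}u_ju_l(\nu_j-\nu_l)^2,\qquad F=\frac1b\sum_j\nu_j-(2-g)\delta .$$
To *glue* a tail to a seed, replace the node at zero by a small copy of the tail and give $x$ a small weight:
$$\text{nodes }(x_1,\dots,x_n,\,x,\,\eta\nu_1,\dots,\eta\nu_k),$$
$$\text{weights }\Big(w_1,\dots,w_n,\,\frac{\eta a}{xg^2},\,u_1,\dots,u_k\Big),\qquad a=b+\eta t .$$
Here $t$ is a real parameter. The choice of $a$ makes the leverage of $x$ tend to $1/2$, which cancels a pole of $\hat d_{n+1}$.

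**Lemma 3.6.** *The values $\hat d_1,\dots,\hat d_{n+2}$ of the glued configuration extend smoothly to $\eta=0$, as functions of $\eta$, $t$, the seed and the tail. At $\eta=0$ the first $n$ values are those of the seed, and*
$$\hat d_{n+1}=-\frac{xg}{4b^2}\,t+C,\qquad \hat d_{n+2}=n+1+F,$$
*where $C$ does not depend on $t$.*

*Proof.* For $j\le n$ one has $W_j>0$ at $\eta=0$. There the tail acts as a single node at zero of weight one. This proves the claim about the first $n$ values.

For the other two, treat $a$ at first as a free positive parameter. Let a set $\tau$ contain $s$ tail nodes, and let $\iota=1$ if it contains $x$ and $\iota=0$ otherwise. Three facts determine the orders in $\eta$.

- The product $\psi^\tau\Delta_\tau$ is divisible by $\eta^{s(s-1)+\iota}$.
- The term of $\tau$ in $W_{|\tau|}$ is divisible by $\eta^{s^2+\iota}$. So is its term in the numerator of (2) evaluated at a tail node.
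- If $|\tau|=n+j$, then $s+\iota\ge j$, with equality exactly when $\tau$ contains all of $x_1,\dots,x_n$.

Put $K=\prod_iw_ix_i^3\prod_{i<j}(x_i-x_j)^2$.

*Step $n+1$.* The leading sets have $(s,\iota)=(0,1)$ or $(1,0)$, and they give
$$W_{n+1}=\eta K(a+b)+O(\eta^2).$$
So all the leverages, and the values of $z_{n+1}$ at the tail nodes, are smooth at $\eta=0$. Only sets that omit $x_i$ contribute to $z_{n+1}(x_i)$. They have $s+\iota\ge2$, hence $s(s-1)+\iota\ge1$, and so $z_{n+1}(x_i)$ is smooth as well.

At the node $x$ the leverage tends to $a/(a+b)$, and the numerator of (2) is $-Kxg+O(\eta)$. By (3), $G(\eta,a)=\eta\hat d_{n+1}$ is therefore smooth, with
$$G(0,a)=xg\,\frac{b-a}{(a+b)^2}.$$
Since $G(0,b)=0$, the function $G(\eta,b+\eta t)/\eta$ is smooth. Its value at $\eta=0$ is $\partial_\eta G(0,b)-xgt/(4b^2)$.

*Step $n+2$.* The leading sets have $(s,\iota)=(1,1)$. With $K'=Kx^2\prod_ix_i^2$,
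$$W_{n+2}=\eta^2K'ab+O(\eta^3).$$
Sets that omit $x_i$ have $s(s-1)+\iota\ge3$. Among the sets that omit $x$, the leading ones have $s=2$, and they give the numerator $\eta^2K'gb^2\delta+O(\eta^3)$ at $x$. Thus every quantity in (3) is smooth. At $\eta=0$, where $a=b$, the values are as follows.

| node | leverage | $z_{n+2}$ |
|---|---|---|
| $x_i$ | $1$ | $0$ |
| $x$ | $1$ | $g\delta$ |
| $\eta\nu_j$ | $u_j\nu_j/b$ | $1-\nu_j/b$ |

Since $\sum_ju_j\nu_j^2=b^2(1+\delta)$, the three rows contribute $n$, $1+g\delta$ and $\sum_j\nu_j/b-2\delta$ to (3). ∎

**Lemma 3.7.** *Suppose that a regular seed of order $n$ has the values $f_1,\dots,f_n$. For any real $f_{n+1},f_{n+2}$ there exist:*

**a)** *a proper configuration with $n+2$ nodes and values $f_1,\dots,f_{n+1}$;*

**b)** *a proper configuration with $n+3$ nodes and values $f_1,\dots,f_{n+2}$;*

**c)** *a regular seed of order $n+2$ with values $f_1,\dots,f_{n+2}$.*

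*Proof.* Put $F_*=f_{n+2}-n-1$. For a), use the tail consisting of the single node $1$. For b) and c), a one-parameter family of tails is needed in which $F$ takes the value $F_*$ with nonzero derivative.

For b), take nodes $(1,\nu)$ and weights $(\xi\nu,1-\xi\nu)$. Then
$$\nu F=\frac{1+\nu}{1+\xi-\xi\nu}-(2-g)\frac{\xi(1-\xi\nu)(1-\nu)^2}{(1+\xi-\xi\nu)^2}.$$
At $\nu=0$ this equals $(1-(1-g)\xi)/(1+\xi)^2$, which has a simple zero at $\xi=1/(1-g)>0$. By the implicit function theorem, for a fixed small $\nu>0$ the equation $\nu F=\nu F_*$ has a nearby solution $\xi$, with $\partial F/\partial\xi\ne0$.

For c), take nodes $(1,\nu,0)$ and weights $(u,0,1-u)$. Then
$$F=1+\frac{\nu-(1-g)(1-u)}{u},$$
so $\partial F/\partial\nu\neq0$. As $u\to0$, the solution $\nu$ of $F=F_*$ tends to $1-g$. For a fixed small $u$ it is therefore positive and different from $1$.

In each case choose $t$ so that $\hat d_{n+1}=f_{n+1}$ at $\eta=0$. This is possible because $g\ne0$. Order the variables as (seed, tail parameter, $t$) and the values as $(\hat d_1,\dots,\hat d_n)$, $\hat d_{n+2}$, $\hat d_{n+1}$, omitting the middle entries in case a). By Lemma 3.6, the derivative at $\eta=0$ is block triangular with surjective diagonal blocks.

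By the implicit function theorem, for every small $\eta>0$ the prescribed values are attained at nearby parameters, and the derivative there still has full rank. In cases a) and b) the glued configuration is proper.

In case c), after division of the weights by $1-u$, it is a seed of order $n+2$ whose node of weight zero is $\eta\nu$. The map of full rank just obtained factors through the parameters of this seed, so the rank condition holds. The new value of $g$ tends to $1-\nu<1$ as $\eta\to0$. The new seed is therefore regular. ∎

*Proof of Theorem 2.2 b).* Suppose first that $f_1\ne2$. By (8), the seed with nodes $(1,x,0)$ and weights $(w,0,1)$ has
$$\hat d_1=2+(1+1/w)(x-1).$$
For small $w$, the solution $x$ of $\hat d_1=f_1$ is positive and different from $1$, and the seed is regular. Lemma 3.7 c) then gives regular seeds of every odd order with the prescribed values. Parts a) and b) of that lemma cover all $m\ge3$.

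Suppose next that $f_1=2$ and $f_2>2$. Take nodes $(2,1,x,0)$ and weights $(w_1,w_2,0,1)$, with $0<x<\min\{1,(f_2-2)/2\}$. By (8), $\hat d_1=2$ means
$$\frac{4w_1+w_2}{2w_1+w_2}=\frac{3+x}2,$$
which fixes a positive ratio $w_1/w_2$. The eigenvalues of $T'$ are $x$ and $0$, so Lemma 3.4 gives
$$\hat d_2=2+2x\,\frac{1+w_1+w_2}{2w_1+w_2}.$$
As $w_1$ and $w_2$ are scaled up together, the last fraction decreases from $+\infty$ to a limit below $1$, with nonzero derivative. Hence $\hat d_2=f_2$ for some scale.

This scaling leaves $\hat d_1=2$ unchanged, while $\partial\hat d_1/\partial x>0$. Also $0<g<1$. The seed is thus regular, and Lemma 3.7 covers all $m\ge4$.

There remains the case $m=3$, $f_1=2$, $f_2=2+2q$ with $q>0$. Take $\sigma=1$ and
$$X=\begin{pmatrix}1&\sqrt{1+q}&0\\0&1&1\\0&0&\sqrt q\end{pmatrix},\qquad X^T\tilde y=(1,0,0)^T .$$
Then $XX^T\tilde y=(1,0,0)^T$, so $M_0=M_1=1$ and $T=XX^T$. This matrix is tridiagonal with nonzero off-diagonal entries, so the configuration is proper. Its diagonal is $(2+q,2,q)$. Formula (8) and Lemma 3.4 give $\hat d_1=2$ and $\hat d_2=2+2q$. ∎

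### 3.5 The role of the signal

*Proof of Theorem 2.3.* By Lemma 3.1, $d_n=m-\operatorname E[\varepsilon^Tr]$. Since $r^T(y-r)=0$,
$$\varepsilon^Tr=\|r\|^2-\mu^Tr\ge-\|\mu\|^2/4,$$
which is the upper bound.

*Lower bound.* By (1), $z_n$ is an orthogonal polynomial for the weights $\psi_i$. Its zeros are real and positive, and the smallest one is
$$\theta=\min_{q\neq0,\ \deg q<n}\frac{\sum_j\psi_j\lambda_jq(\lambda_j)^2}{\sum_j\psi_jq(\lambda_j)^2}.$$
Call $i$ *low* if $\lambda_i<\theta$, and *high* otherwise. The index $i$ is low exactly when $\sum_j\psi_j(\lambda_j-\lambda_i)q(\lambda_j)^2>0$ for all such $q$. This condition does not involve $y_i$.

The next step is Nemirovskii's inequality ([13], see also [7, Proposition 4.6]), whose short proof is recalled. Write $z_n=(1-\lambda/\theta)\tilde z$. By (1),
$$\sum_iy_i^2z_n(\lambda_i)=\sum_iy_i^2z_n(\lambda_i)\tilde z(\lambda_i).$$
The product $z_n\tilde z$ is at most $z_n$ at low indices and at most $0$ at high ones. Hence $\sum_{\text{high}}y_ir_i\le0$.

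Let $c=3-2\sqrt2$, so that $(1-c)^2=4c$ and $5c<1$. Add $c\,r^T(y-r)=0$ and $-2c\sum_{\text{high}}y_ir_i\ge0$ to $\varepsilon^Tr$. This gives
$$\varepsilon^Tr\le\sum_{\text{high}}\big[(\varepsilon_i-cy_i)r_i-cr_i^2\big]+\sum_{\text{low}}\big[\varepsilon_ir_i+c\,y_i^2\omega_i(1-\omega_i)\big].$$
It suffices to show that the $i$-th term has mean at most $1+c\mu_i^2/4$, conditionally on the other coordinates. The expectations below are over $y_i$.

If $i$ is high, the term is at most $(\varepsilon_i-cy_i)^2/(4c)$. Its mean is
$$\frac{(1-c)^2+c^2\mu_i^2}{4c}=1+\frac{c\mu_i^2}4 .$$

If $i$ is low, then $0<z_n(\lambda_i)<1$ for all $y_i\neq0$, so $0<z_i^0\le1$ in Lemma 3.1. Put $\bar\omega=\operatorname E\omega_i$. That lemma gives $\operatorname E[\varepsilon_ir_i]\le1-\bar\omega$. It remains to check that
$$c\operatorname E[y_i^2\omega_i(1-\omega_i)]\le\bar\omega+c\mu_i^2/4. \tag{9}$$
The left side is at most $c(1+\mu_i^2)/4$, so (9) holds if $\bar\omega\ge1/4$.

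Suppose that $\bar\omega<1/4$. The factor $\omega_i$ is a nonnegative concave function of $y_i^2$, so $\omega_i/y_i^2$ is nonincreasing in $y_i^2$. Chebyshev's association inequality, under the law of $y_i$ tilted by $y_i^2$, gives
$$\operatorname E[y_i^2\omega_i]\le\bar\omega\,\frac{\operatorname Ey_i^4}{\operatorname Ey_i^2}=\bar\omega\,\frac{\mu_i^4+6\mu_i^2+3}{\mu_i^2+1}\le\bar\omega(\mu_i^2+5).$$
Since $5c<1$ and $\bar\omega<1/4$, (9) follows.

*Sharpness.* Take an eigenvalue $\lambda_0$ of multiplicity $k$ with no signal. Take $n$ further simple eigenvalues with $\mu_i^2=ka_i$, where $a_i>0$. Then $m=k+n$ and $\|\mu\|^2=k\sum_ia_i$. For fixed $k$, the multiple eigenvalue can be split with an arbitrarily small change in $d_n$, by (2), (3) and bounded convergence.

The values of $z_n$ on the spectrum are bounded uniformly in $k$, and the leverages sum to $n$. So (3) and the law of large numbers give $d_n/k\to\omega_0$ as $k\to\infty$. Here $\omega_0$ is the shrinkage at $\lambda_0$ for the $n+1$ nodes with squared responses $(1,a_1,\dots,a_n)$.

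For $n=1$ take nodes $(1,\frac12)$ and squared responses $(1,a)$. Then $(\omega_0-1)/a=1/(4+a)$, which tends to $1/4$ as $a\to0$.

For $n=2$ take nodes $(1+\eta,\,1,\,\eta/(1+a))$ and squared responses $(1,\,a,\,a(1+a))$. As $\eta\to0$, the weights $p_{\{0,1\}},p_{\{0,2\}},p_{\{1,2\}}$ become proportional to $1+a$, $1$, $a$. The product in the last expression of (2), for $\tau=\{1,2\}$ and $\lambda=\lambda_0$, tends to $1+a$. Hence $z_2(\lambda_0)\to a/2$, and
$$\frac{\omega_0}{\sum_ia_i}\to\frac{1-a/2}{a(a+2)}.$$
At $a=2+2\sqrt2$ this equals $-(3-2\sqrt2)/4$.

To pass from $n$ to $n+1$, add a node with an arbitrarily small fixed $a_{n+1}>0$, and let $\lambda_{n+1}\to\infty$. The sets containing this node dominate (2), and $z_{n+1}(\lambda_0)\to z_n(\lambda_0)$. Both constants are therefore sharp for every $n\ge2$. ∎

## 4. Discussion and examples

### 4.1 Weaker forms of the conjecture

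By Theorem 2.1, no nontrivial relation among $d_1,\dots,d_{m-1}$ holds for all designs and signals. The curve can be negative at every step, strictly decreasing, or identically zero.

The conjecture also fails at $n=1$, the case described in [3] as settled. The eigenvalue condition in [10, Theorem 3] therefore cannot be dropped.

Standardising the regressors does not help. The quantities in (3) are unchanged by a common rescaling of the eigenvalues, and any $m$ positive numbers with sum $m$ are the eigenvalues of a correlation matrix [6].

Good conditioning does help. Formulas (2) and (3) give $|\hat d_n-m|\le m(\lambda_1/\lambda_m)^n$. So the design in Theorem 2.1 has to depend on $R$, and it is ill-conditioned when $R$ is large.

### 4.2 The estimator and its mean

The curves excluded by Theorem 2.2 are limits of possible ones. The next example shows how quickly the restriction disappears when $\hat d_1$ moves away from $2$.

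**Example 4.1.** For nodes $(5,2,1)$ and weights $(3,0,5)$, formula (8) gives $\hat d_1=2$. Formulas (2) and (3) give
$$\hat d_2=3-(1-\tfrac25)(1-2)=3.6 .$$
This agrees with Lemma 3.4, since $M_0/M_1=2/5$ and $T'=(2)$. For nodes $(1.01,\,1,\,10^{-4})$ and weights $(0,1,1)$, the same formulas give $\hat d_1\approx2.02$ and $\hat d_2=-97.99$.

The instability is not a defect of this particular estimator. By (7), two signals that differ by two noise standard deviations in one coordinate can have $d_n>R$ and $d_n<-R$. Any test between them errs with probability at least $\Phi(-1)\approx0.16$ under one of the two, where $\Phi$ is the standard normal distribution function. Hence, on that design, every estimator of $d_n$ has an error of at least $R$ with at least that probability for some signal.

## 5. Conclusions

The possible DoF curves of PLS regression have been determined. For the generalised DoF they fill $\mathbb R^{m-1}$. For the unbiased estimator they fill $\mathbb R^{m-1}$ except for the set $\{f_1=2,\ f_2\le2\}$. Any further law for these curves must therefore involve the design or the signal.

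Theorem 2.3 is such a law. It shows that $d_n\le-R$ requires $\|X\beta\|^2/\sigma^2\ge(12+8\sqrt2)R$, and that this constant is optimal. Whether its lower bound remains true after adding $n$, which would give a sharp corrected form of the original conjecture, is left open.
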